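# HOW FAR MUST NEURONS MOVE? THE EXACT APPROXIMATION POWER OF DEEP NETWORKS NEAR INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what a deep network can approximate when no neuron moves far from random initialization. Take $L$ hidden layers of width $m$, Gaussian inputs in dimension $d=m^{\beta}$, and *arbitrary* weights, subject only to each preactivation changing by at most $m^{-\gamma}$. For tanh, sigmoid, softplus and SiLU networks, and every target depending on finitely many directions, the optimal error converges to that of the best polynomial of an explicit degree $D_L(\beta,\gamma)$, except where this degree jumps. When $\beta>2\gamma$, the degree is $\lfloor 1/(2\gamma)\rfloor^L$. In general there are three phases, in which it is constant, linear, and exponential in the depth; the last begins at movement $m^{-1/4}$. Thus vanishing movement already gives a strict depth hierarchy, reaching far beyond the neural tangent kernel (NTK), yet no polynomially small movement suffices for a non-polynomial target. The upper bound samples one layer at a time, and also covers the ReLU. The lower bound rests on a Bernstein inequality: near initialization, the size of a network's output controls its backpropagated derivatives of every order.

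## 1 MAIN RESULT AND OVERVIEW

Start from a random network with $L$ hidden layers. With $h^0=x\in\mathbb R^d$, $m_0=d$, and $m_1=\dots=m_L=m$, its preactivations and features are

$$z_j^\ell=\frac{\langle w_j^\ell,h^{\ell-1}\rangle}{\sqrt{m_{\ell-1}}}+b_j^\ell,\qquad h_j^\ell=\sigma(z_j^\ell),\tag{1.1}$$

where all entries of $w_j^\ell$ and $b_j^\ell$ are independent standard Gaussians. Now replace the weights and biases by arbitrary ones. The new network has preactivations $\zeta^\ell$, features $\eta^\ell=\sigma(\zeta^\ell)$ with $\eta^0=x$, and an output $F$, which may be any affine function of $\eta^L$. For $P=\mathcal N(0,I_d)$, the networks of *movement* at most $\rho$ are

$$\mathcal F_p(\rho):=\Big\{F:\ \max_{\ell,j}\|\zeta_j^\ell-z_j^\ell\|_{L_p(P)}\le\rho\Big\}.\tag{1.2}$$

In the first layer, movement is equivalent to the Euclidean distance traveled by each weight vector. Ji, Telgarsky & Xian (2020) proved universal approximation with this distance of order $m^{-1/2}$, where a shallow network agrees with its NTK. In later layers, $\rho\to0$ expresses the absence of feature learning (Yang & Hu, 2021).

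Universal approximation allows widths exponential in $d$. At polynomial width, the question is how much a given movement buys. Ji et al. also asked whether, in their setting, deep networks can approximate something that the NTK cannot.

**Contribution.** This work computes the limiting approximation error of eq. (1.2) on low-dimensional targets, at every depth, polynomial width, and polynomially small movement, apart from boundary cases. Three consequences follow.

- *Every layer matters, even with vanishing movement.* Let $K=\lceil D^{1/L}\rceil$ and $m=d^{\alpha}$ with $\alpha<K$. The movement needed for a target of degree $D$ has the sharp exponent $m^{-1/(2K)}$.
- *Feature learning is necessary.* For any non-polynomial target, such as a single ReLU, movement $m^{-\gamma}$ leaves a constant error, however small $\gamma>0$ is. This holds for every training algorithm and any amount of data.
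- *Activations can be Taylor expanded one neuron at a time.* Movement polynomially below $m^{-1/(2k+2)}$ lets each activation be replaced by its order-$k$ expansion at initialization, with no assumption on the weights.

### 1.1 Main result

Throughout, $L\ge1$ and $\beta,\gamma>0$ are fixed, $m\to\infty$, and

$$d=m^{\beta+o(1)},\qquad \rho=m^{-\gamma},\qquad k:=\lfloor 1/(2\gamma)\rfloor .$$

Write $\|\cdot\|_p$ for the $L_p(P)$ norm and $|\cdot|$ for the Euclidean norm of a vector or tensor. The target $f\in L_2(P)$ is a fixed function of $y=(x_1,\dots,x_{d_0})$. By rotation invariance, any other $d_0$ orthonormal directions would do. Let $\Pi_D$ be the orthogonal projection onto functions which, for each value of the other coordinates, are polynomials of degree at most $D$ in $y$. Thus $\Pi_Df$ is the best degree-$D$ approximation of $f$.

Define $D_0:=1$ and

$$D_\ell:=\max\big\{rD_{\ell-1}+a\ :\ r,a\in\mathbb Z_{\ge0},\ \ 2\gamma r+\beta a\le1\big\}.\tag{1.3}$$

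Let $D'_\ell$ obey the same recursion with a strict inequality. The two agree unless $(\beta,\gamma)$ lies on one of the lines $2\gamma r+\beta a=1$.

Finally, let $F^{[k]}$ be the network with the weights of $F$ in which, on input $x$, each neuron applies the order-$k$ Taylor polynomial of $\sigma$ at $z_j^\ell(x)$ in place of $\sigma$.

**Theorem 1.4.** *Let $\sigma$ be tanh, the sigmoid, softplus, SiLU, or any other admissible activation (cf. Definition 3.1). There is $p_0$ such that for every fixed $p\ge p_0$, if $D_L=D_L'$, then*

$$\inf_{F\in\mathcal F_p(\rho)}\|f-F\|_2\ \longrightarrow\ \|f-\Pi_{D_L}f\|_2\qquad\text{in probability.}$$

*More precisely, whether or not $D_L=D'_L$, there is $\epsilon>0$ such that the following hold with probability tending to one over the initialization.*

1. *Some $F\in\mathcal F_p(\rho)$ has $\|F-\Pi_{D'_L}f\|_2\le m^{-\epsilon}$. This part holds for every $p$ and every Lipschitz, non-affine activation, including the ReLU.*
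2. *Every $F\in\mathcal F_p(\rho)$ has $\|F-\Pi_{D_L}F\|_2\le m^{-\epsilon}\|F\|_2$.*
3. *Every $F\in\mathcal F_p(\rho)$ has $\|F-F^{[k]}\|_2\le m^{-\epsilon}\|F\|_2$.*

The recursion is easy to solve. First, $D_1=\max\{k,\lfloor1/\beta\rfloor\}$. From then on every feasible $a$ is at most $D_\ell$, so $r=k$ is optimal and

$$D_{\ell+1}=kD_\ell+\lfloor(1-2\gamma k)/\beta\rfloor .$$

In particular $D_L=k^L$ when $\beta>2\gamma$. The three phases are as follows, where $\ll$ means smaller by a power of $m$.

| Movement | Degree $D_L$ |
|---|---|
| $\rho\ll\min\{m^{-1/4},\sqrt{d/m}\}$ | $D_1$, at every depth |
| $\sqrt{d/m}\ll\rho\ll m^{-1/4}$ | $D_1+(L-1)\lfloor(1-2\gamma)/\beta\rfloor$ |
| $m^{-1/4}\ll\rho$ | $\Theta(k^L)$, with $k\ge2$ |

For example, take $m=d$, $\rho=m^{-1/5}$, $L\ge2$, and $f(x)=x_1x_2\cdots x_{2^L}$, so that $\|f\|_2=1$. With $L$ hidden layers the optimal error tends to $0$. With $L-1$ it tends to $1$.

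By comparison, an NTK model of any fixed depth spans $N=O(m^2+md)$ functions, and the law of this span is invariant under permutations of the coordinates. By Bessel's inequality, the projection of $f$ onto it has expected squared norm at most $N/\binom{d}{2^L}$. The NTK therefore needs width $\Omega(d^{2^{L-1}})$.

After a discussion of related work, Section 2 gives the upper bound and Section 3 the lower bound. Section 4 lists open problems. Complete proofs are in Appendix A.

### 1.2 Further related work

**Approximation literature.** The closest lower bounds concern linear models. Ghorbani et al. (2021) showed that shallow random feature and NTK models of polynomial width behave like polynomial regression of a specific degree. Their results cover general targets, and their random feature degree reappears here when $\gamma>1/2$. Yehudai & Shamir (2019) showed that polynomially many random features cannot approximate a single ReLU. See Kamath et al. (2020) for dimension arguments like the one above, and Bietti & Bach (2021) for the irrelevance of depth to ReLU kernels. These arguments do not apply to eq. (1.2), whose features adapt to the target.

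Depth separations without a movement constraint (Eldan & Shamir, 2016; Telgarsky, 2016; Safran, 2026) need more complicated targets. The targets here can be approximated to any fixed accuracy by a constant number of unconstrained neurons.

**Optimization literature.** The NTK and lazy regimes are due to Jacot et al. (2018) and Chizat et al. (2019). Building on a randomization idea of Allen-Zhu et al. (2019), Bai & Lee (2020) showed that movement $m^{-1/(2k)}$ can make the $k$th Taylor term of a shallow network dominant. Nichani et al. (2022) combined the linear and quadratic terms. Chen et al. (2020) placed a quadratic model on top of random features, doubling their degree, and Allen-Zhu & Li (2020) studied repeated doubling in quadratic networks.

Section 2 combines these ideas with the sampling scheme of Ji et al. (2020), which goes back to Maurey and Barron (1993). The main new point is the converse: no choice of weights does better than eq. (1.3).

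Two ingredients of the converse have precedents. Fefferman (1994) used the analytic structure of tanh to identify neurons from a network's exact output. Near-orthogonality of tensor powers is a standard route to eigenvalue bounds (e.g., Oymak & Soltanolkotabi, 2019).

## 2 SAMPLING ONE LAYER AT A TIME

The following notation absorbs subpolynomial factors. Write $X\prec B$, or $X=O_\prec(B)$, if

$$(\mathbb E|X|^p)^{1/p}\le m^{o(1)}B\qquad\text{for every fixed }p,$$

uniformly over neuron indices. The $o(1)$ may depend on fixed parameters, such as the order of a derivative. Such bounds can be multiplied, and they survive maxima over polynomially many indices. For deterministic $X$ the meaning is $|X|\le m^{o(1)}B$. In this section the expectation is over both the weights and the input.

The construction uses one identity. Let $\Xi$ be a standard Gaussian vector and $u_i$ orthonormal vectors. Let $H(\Xi)=\prod_i\mathrm{He}_{n_i}(\langle u_i,\Xi\rangle)$ be a product of monic Hermite polynomials of total degree $n$. Gaussian integration by parts gives

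$$\mathbb E\big[H(\Xi)\,\sigma(\langle\Xi,\Psi\rangle)\big]=\mu_n(|\Psi|)\prod_i\langle u_i,\Psi\rangle^{n_i},\qquad \mu_n(t):=t^{-n}\,\mathbb E[\mathrm{He}_n(Z)\sigma(tZ)],\tag{2.1}$$

where $Z\sim\mathcal N(0,1)$. By approximation, this holds for every Lipschitz $\sigma$.

Suppose one layer can already compute a vector $g$ of monomials in $y$. Move each neuron of the next layer by about $\rho\langle\omega_j,g\rangle$, with $\omega_j$ Gaussian. That neuron now sees $g$ at strength $\rho$, and it sees $y$ at strength $d^{-1/2}$ through its initial weights.

By eq. (2.1), a weighted average of the layer isolates any product of $r$ entries of $g$ and $a$ entries of $y$, at strength $\rho^rd^{-a/2}$. This beats the sampling error $m^{-1/2}$ when $2\gamma r+\beta a<1$, which explains eq. (1.3).

**Lemma 2.2.** *Let $\sigma$ be Lipschitz and not affine, and let $f$ be a polynomial in $y$ of degree at most $D_L'$. There are $\gamma'>\gamma$, $\epsilon>0$, and a randomized choice of network such that*

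$$F-f\prec m^{-\epsilon},\qquad \zeta_j^\ell-z_j^\ell\prec m^{-\gamma'}.$$

*Moreover, the incoming weights and bias of each hidden neuron differ from $(w_j^\ell/\sqrt{m_{\ell-1}},\,b_j^\ell)$ by $O_\prec(m^{-\gamma'})$.*

Thus Theorem 1.4 remains true if each hidden weight vector is also required to move by at most $\rho$.

## 3 A MATCHING LOWER BOUND

Cutting the Taylor series of a layer at order $k$ changes its feature vector by about $\sqrt m\rho^{k+1}$, which tends to zero. The difficulty is that later layers might amplify this change. Their weights are unrestricted, and even those of Section 2 can have spectral norms growing as a power of $m$. This section shows that the amplification never reaches the output.

From here on a single index denotes a neuron of any layer, and $\nabla$ is differentiation in $x$.

### 3.1 Activations and the initial network

The activation must be transcendental, in a quantitative sense.

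**Definition 3.1.** A smooth $\sigma$ is *admissible* if each derivative of order at least one is bounded, and for every $q$ there are $N,C$ such that

$$|\Theta|\le Ce^{C|t|}\max_{0\le n\le N}\Big|\frac{\mathrm d^n}{\mathrm dt^n}\Theta(t,\sigma(t))\Big|$$

for all $t\in\mathbb R$ and all bivariate polynomials $\Theta$ of degree at most $q$. Here $|\Theta|$ is the norm of the coefficient vector. ◊

**Lemma 3.2.** *The activations $\tanh t$, $(1+e^{-t})^{-1}$, $\ln(1+e^t)$, and $t(1+e^{-t})^{-1}$ are admissible.*

Assume that $\sigma$ is admissible until the end of Lemma 3.7. The next lemma gives each initial neuron an input direction $v_j$, along which it moves at unit speed while all other neurons nearly stand still.

**Lemma 3.3.** *Put $\theta:=m^{-1/2}+d^{-1/2}$. There are constants $\nu_\ell\ge0$ and $\lambda_\ell>0$ such that, with $v_j:=\nabla z_j/\lambda_\ell$ for $j$ in layer $\ell$, the following hold for all neurons $i,j$ and all $n\ge1$ and $A$.*

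1. *$|h^\ell|^2/m_\ell-\nu_\ell\prec\theta$, and $z_j\prec1$, and $\mathbb 1[|z_j|>(\ln m)^{3/4}]\prec m^{-A}$. This part needs only that $\sigma$ is Lipschitz.*
2. *$\nabla^nz_j\prec1$ and $\nabla_y^nz_j\prec d^{-n/2}$.*
3. *$\langle\nabla^nz_i,v_j^{\otimes n}\rangle=\mathbb 1[n=1,\ i=j]+O_\prec(\theta)$.*

These countably many bounds are over both weights and input. Apply Markov's inequality to the first $K$ of them, with $K\to\infty$ slowly. This gives sets $\mathcal G_m$ of initializations, of probability tending to one, on which all the bounds hold uniformly with expectation over $x$ alone. Require also that on $\mathcal G_m$ the weights and biases are polynomially bounded in $m$, and that the matrices $(w_j^\ell/\sqrt m)_j$ with $\ell\ge2$ have spectral norm at most $3$.

**Setting for Lemmas 3.4 to 3.7.** Along some sequence $m\to\infty$, fix initializations in $\mathcal G_m$ and networks $F\in\mathcal F_{p_m}(\rho)$, with $p_m\to\infty$ and $\|F\|_2\le1$. Only $x$ is random.

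### 3.2 A Bernstein inequality for backpropagation

Given $e\in\mathbb R^{Lm}$, *inject* it by letting neuron $j$ output $\sigma(\zeta_j)+e_j$, and recomputing the later layers. Do the same in the initial network. Every network quantity becomes a function $G(x,e)$, evaluated at $e=0$ unless $e$ is shown. Write $\partial_j=\partial/\partial e_j$, and $\partial^nG$ for the tensor of all $n$th derivatives in $e$. Thus $\partial F$ is the vector computed by backpropagation.

Call the hidden layers *regular* if their weights and biases are polynomially bounded, and $\nabla^n(\zeta_j-z_j)\prec\rho$ for all $n\ge0$.

**Lemma 3.4.** *Suppose the hidden layers are regular. Let $1\le\ell\le L$, and let $G$ and $G^\circ$ be affine functions of $\eta^\ell$ and $h^\ell$ respectively, with polynomially bounded coefficients. Then for all $n\ge1$, $p\ge2$, and $A$,*

$$\|\partial^n(G-G^\circ)\|_p\prec\|G-G^\circ\|_p+\rho\|G^\circ\|_p+m^{-A}.$$

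The idea is that along the line $x+sv_j$, every neuron except $j$ can be Taylor expanded. So $G$ is essentially a polynomial in $s$ and $\sigma(\zeta_j+s)$, and $\partial_jG$ is one of its coefficients. Since $\sigma$ is transcendental, the rest of the network cannot cancel this term, and it shows up in high derivatives along $v_j$. High tensor powers of the $v_j$ are almost orthogonal, so summing over $j$ loses no factor of $m$.

The case $n=1$, $G^\circ=0$ bounds the weights leaving a layer by the size of the function they compute. The hypothesis of Lemma 3.4 therefore propagates from each layer to the next.

**Lemma 3.5.** *The hidden layers are regular, and the output coefficients are polynomially bounded.*

### 3.3 Truncating the network

Summing the Taylor series in $e$ now gives stability under every small injection, even one chosen adversarially for each input.

**Lemma 3.6.** *Let $\epsilon>0$, and let $e(x)$ be measurable with $e\prec m^{-\epsilon}$. Then*

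$$\|x\mapsto F(x,e(x))-F(x)\|_2\prec m^{-\epsilon},$$

*and each layer satisfies*

$$\zeta^\ell(x,e(x))=z^\ell(x)+\delta(x)+\Delta(x),\qquad\text{where }\ \max_j|\delta_j|\prec\rho\ \text{ and }\ |\Delta|\prec m^{-\epsilon}.$$

It remains to choose an injection that deletes every term of strength below $m^{-1/2}$. What survives is a polynomial of degree $D_L$.

**Lemma 3.7.** *Let $2\epsilon$ be the smallest positive value of $2\gamma r+\beta a-1$ over $r,a\in\mathbb Z_{\ge0}$. Then*

$$\|F-\Pi_{D_L}F\|_2\prec m^{-\epsilon}\qquad\text{and}\qquad\|F-F^{[k]}\|_2\prec m^{-\epsilon}.$$

For shallow ReLU networks, a direct Hermite computation replaces smoothness.

**Proposition 3.8.** *If $\sigma$ is the ReLU, $L=1$, and $D_1=D'_1\ge1$, then the limit in Theorem 1.4 holds for every $p\ge2$.*

## 4 OPEN PROBLEMS

The lower bound is not proved here for deep ReLU networks. Their kinks rule out pointwise Taylor expansion, so a proof would presumably need to average over them. GELU is also not covered, since it approaches its asymptotes too quickly for Definition 3.1. Does eq. (1.3) govern these activations as well?

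The exponent $p_0$ comes from a compactness argument; can it be taken equal to $2$? What is the limiting error on the lines where $D_L\ne D_L'$, and for targets depending on a growing number of directions? Finally, the networks of Section 2 are built with knowledge of the target. Can a gradient method reach degree $D_L$ within the same movement?

## REFERENCES

Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. arXiv:2001.04413, 2020.

Z. Allen-Zhu, Y. Li, and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. In *NeurIPS*, 2019.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. In *ICLR*, 2020.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

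A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. In *ICLR*, 2021.

M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong, and R. Socher. Towards understanding hierarchical learning: Benefits of neural representations. In *NeurIPS*, 2020.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3), 1994.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2), 2021.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

Z. Ji, M. Telgarsky, and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. In *ICLR*, 2020. (The question cited is in Section 4 of the submitted version.)

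P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

E. Nichani, Y. Bai, and J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. In *NeurIPS*, 2022.

S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

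G. Yang and E. J. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. In *ICML*, 2021.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. In *NeurIPS*, 2019.

## A DEFERRED PROOFS

One standard fact is used repeatedly. By the Marcinkiewicz–Zygmund inequality, an average of $m$ conditionally i.i.d. terms, each $O_\prec(1)$, is within $O_\prec(m^{-1/2})$ of its conditional mean.

***Proof of Lemma 2.2.*** Only finitely many pairs satisfy $2\gamma r+\beta a<1$. Choose $\gamma'>\gamma$ and $0<\epsilon\le\min\{\gamma,\beta/2\}$ so that all of them satisfy $2\gamma'r+\beta a\le1-2\epsilon$. Put $\tau:=m^{-\gamma'}$ and $\phi^\ell:=\eta^\ell/\sqrt{m_\ell}$.

The layers are built in order so that the following hold, with all coefficients depending only on the randomness of the first $\ell$ layers.

(i) $\eta_j^\ell-h_j^\ell\prec\tau$.

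(ii) For each monomial $y^\alpha$ of degree at most $D'_\ell$, there is an affine function $g_\alpha$ of $\eta^\ell$, with coefficient vector $O_\prec(1)$, such that $g_\alpha-y^\alpha\prec m^{-\epsilon}$.

(iii) If $\beta<1$, there are a matrix $V$ with $d_0$ orthonormal columns and a constant $\chi_\ell\ne0$ such that $\sqrt d\,V^{\mathsf T}\phi^\ell-\chi_\ell y\prec m^{-\epsilon}$.

All three are immediate for $\ell=0$. Given them for $\ell$, let $g=(g_\alpha)$, draw independent standard Gaussian vectors $\omega_j$, and define layer $\ell+1$ by

$$\zeta_j:=\langle\Xi_j,\Psi\rangle,\qquad \Xi_j:=(w_j,b_j,\omega_j),\qquad\Psi:=(\phi^\ell,1,\tau g).$$

The weights move by $O_\prec(\tau)$, by (ii). Since $w_j$ is independent of $x$ and the earlier layers,

$$\zeta_j-z_j=\big\langle w_j,\phi^\ell-h^\ell/\sqrt{m_\ell}\big\rangle+\tau\langle\omega_j,g\rangle\prec\tau,$$

which gives (i).

By the first part of Lemma 3.3, $|\Psi|=t_\ell+O_\prec(m^{-\epsilon})$, where $t_\ell:=\sqrt{1+\nu_\ell}$. Also $|\Psi|\ge1$, and each $\mu_n$ is Lipschitz on $[1,\infty)$. Let $(r,a)$ attain $D'_{\ell+1}$. Since $\sigma$ is not a polynomial, there is $n>r+a$ with $\mu_n(t_\ell)\ne0$.

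A monomial $y^\alpha$ of degree at most $D'_{\ell+1}$ is a product of $r$ monomials of degree at most $D'_\ell$, possibly constant, and $a'\le a$ coordinates. (If $\beta\ge1$, then $a=0$.) In eq. (2.1), use the corresponding $r$ coordinate directions of $\omega_j$ and $a'$ columns of $V$, with multiplicity. Give the remaining degree $n-r-a'$ to the bias direction. Then

$$\frac1m\sum_jH(\Xi_j)\sigma(\zeta_j)=\tau^rd^{-a'/2}\Big(\mu_n(t_\ell)\chi_\ell^{a'}y^\alpha+O_\prec(m^{-\epsilon})\Big)+O_\prec(m^{-1/2}),$$

with $\chi_\ell^0=1$. The coefficient vector on the left is $O_\prec(m^{-1/2})$, and $m^{-1/2}\prec m^{-\epsilon}\tau^rd^{-a'/2}$. Dividing by the coefficient of $y^\alpha$ gives (ii).

For (iii), let $V_i$ be the columns of $V$ and set

$$\widetilde V_{ji}:=\frac{\langle V_i,w_j\rangle\,\mathrm{He}_{n-1}(b_j)}{\sqrt{m\,(n-1)!}}.$$

When $\beta<1$, $\sqrt{d/m}\prec m^{-\epsilon}$. So the same computation gives $\sqrt d\,\widetilde V^{\mathsf T}\phi^{\ell+1}-\chi_{\ell+1}y\prec m^{-\epsilon}$, with $\chi_{\ell+1}=\chi_\ell\mu_n(t_\ell)/\sqrt{(n-1)!}$. Moreover $\widetilde V^{\mathsf T}\widetilde V=I+O_\prec(m^{-1/2})$. The orthonormal factor in the polar decomposition of $\widetilde V$ is therefore within $O_\prec(m^{-1/2})$ of $\widetilde V$, and it satisfies (iii).

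Finally, take for $F$ the combination of the last layer's $g_\alpha$ with the coefficients of $f$. □

***Proof of Lemma 3.2.*** Each activation is real analytic with bounded derivatives. Near each of $\pm\infty$, it belongs to the ring of polynomials in $t$ whose coefficients are convergent power series in $e^{-|t|}$. This ring is closed under differentiation. Each nonzero member lies between $e^{-C|t|}$ and $|t|^C$ in absolute value for large $|t|$.

As $t\to-\infty$, the function $u(t)=\sigma(t)-\sigma(-\infty)$ is nonzero and exponentially small. A nontrivial relation $\sum_bp_b(t)u(t)^b=0$ with polynomial $p_b$ would force the first nonzero $p_b$ to tend to zero, which is impossible. So the functions $t^a\sigma(t)^b$ with $a+b\le q$ are linearly independent.

Being analytic, these functions have a Wronskian that is not identically zero. It is thus a nonzero member of the ring near both ends, and Cramer's rule gives the required inequality for large $|t|$.

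At any fixed $t$, analyticity and independence show that the linear map from $\Theta$ to the derivatives of orders $0,\dots,N$ is injective for some $N$. Its least singular value is continuous in $t$, so compactness handles the remaining interval. □

***Proof of Lemma 3.3.*** *Part 1.* Given $x$ and the earlier layers, the $z_j^\ell$ are i.i.d. $\mathcal N(0,1+|h^{\ell-1}|^2/m_{\ell-1})$. The map $\nu\mapsto\mathbb E\sigma(\sqrt{1+\nu}Z)^2$ is Lipschitz on $[0,\infty)$. Let $\nu_\ell$ be its iterates from $\nu_0=1$. The first bound follows by induction, and the other two by Gaussian tail bounds.

*Part 2.* For $j$ in the layer after that of the neurons $i$, the chain rule gives

$$\nabla^nz_j=\frac1{\sqrt m}\sum_iw_{ji}\nabla^nh_i,\qquad\nabla^nh_i=\sum_\pi T_i^\pi,\qquad T_i^\pi:=\sigma^{(|\pi|)}(z_i)\bigotimes_{B\in\pi}\nabla^{|B|}z_i,\tag{A.1}$$

where $\pi$ ranges over partitions of the $n$ tensor indices. Thus $\nabla^nz_j$ is conditionally Gaussian, with mean square $\frac1m\sum_i|\nabla^nh_i|^2$. The same holds for $\nabla_y$. Both bounds follow by induction from the first layer, where $\nabla z_j=w_j/\sqrt d$ and higher derivatives vanish.

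*Part 3.* Call a family of tensors $(S_i)$, indexed by one layer and read as vectors, *spread* if

$$S_i\prec1\qquad\text{and}\qquad\Big\|\frac1m\sum_iS_iS_i^{\mathsf T}\Big\|_{\rm op}\prec\theta^2 .$$

The first-layer gradients are spread, because an $m\times d$ Gaussian matrix has norm $O_\prec(\sqrt m+\sqrt d)$. The property is preserved by sums, and by mixing the family with a matrix of spectral norm $O_\prec(1)$. It is also preserved by $S_i\mapsto S_i\otimes S_i'$ when $S_i'\prec1$, by Schur's bound $\|K\circ K'\|_{\rm op}\le\|K\|_{\rm op}\max_iK'_{ii}$ for Gram matrices. By eq. (A.1), all families $(\nabla^nz_i)$ and $(\nabla^nh_i)$ with $n\ge1$ are spread.

Let $i\ne j$, with $j$ in a layer at least as late as that of $i$. As a function of $w_j$, the inner product $\langle\nabla z_i,\nabla z_j\rangle$ is a centered Gaussian. Its variance is $|\nabla z_i|^2/d$ in the first layer, and otherwise $\frac1m\sum_{i'}\langle\nabla h_{i'},\nabla z_i\rangle^2$, summed over the layer before $j$. Both are $O_\prec(\theta^2)$.

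Next, $|\nabla z_j|^2=1+O_\prec(\theta)$ in the first layer. In later layers it is a quadratic form in $w_j$. Its matrix is positive semidefinite, with spectral norm $O_\prec(\theta^2)$ and trace $O_\prec(1)$, hence Frobenius norm $O_\prec(\theta)$. So it is within $O_\prec(\theta)$ of the trace $\frac1m\sum_i\sigma'(z_i)^2|\nabla z_i|^2$. By induction $|\nabla z_j|^2=\lambda_\ell+O_\prec(\theta)$, where

$$\lambda_1:=1,\qquad\lambda_{\ell+1}:=\lambda_\ell\,\mathbb E\sigma'\big(\sqrt{1+\nu_{\ell-1}}\,Z\big)^2>0.$$

This settles $n=1$.

For $n\ge2$, read each tensor as a $d\times d^{n-1}$ matrix. It suffices to show $\|\nabla^nz_j\|_{\rm op}\prec\theta$, which is trivial in the first layer. For fixed $d_1\times d_2$ matrices $T_i$ and independent standard Gaussians $g_i$, Tropp (2012) gives

$$\Pr\Big[\big\|\textstyle\sum_ig_iT_i\big\|_{\rm op}\ge t\Big]\le(d_1+d_2)e^{-t^2/2v},\qquad v=\max\Big\{\big\|\textstyle\sum_iT_iT_i^{\mathsf T}\big\|_{\rm op},\big\|\sum_iT_i^{\mathsf T}T_i\big\|_{\rm op}\Big\}.$$

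Apply this to $T_i=T_i^\pi/\sqrt m$, for each $\pi$. If the first index lies in a block of size at least two, then $\|T_i^\pi\|_{\rm op}\prec\theta$ by induction. Otherwise $T_i^\pi=(\nabla z_i)S_i^{\mathsf T}$, with both $(\nabla z_i)$ and $(S_i)$ spread. In either case $v\prec\theta^2$. □

**Lemma A.2.** *Let $p\ge2$, and let $G$ be a smooth vector-valued function whose derivatives have polynomial growth.*

1. *If $\|\nabla^nG\|_p\prec m^C$ for all $n\ge0$, with $C$ independent of $n$, then $\|\nabla^nG\|_p\prec\|G\|_p+m^{-A}$ for all $n$ and $A$.*
2. *$\|\Pi_DG\|_p\le C\|G\|_p$ and $\|G-\Pi_DG\|_p\le C\|\nabla_y^{D+1}G\|_p$, with $C$ depending only on $(p,D,d_0)$. The first bound needs no smoothness.*

***Proof.*** The tool is the Maurey–Pisier rotation (Pisier, 1986). Let $x'$ be an independent copy of $x$, and $x_t=x\cos t+x'\sin t$. The velocity $\dot x_t$ is a standard Gaussian independent of $x_t$. Integrating along the path gives

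$$\|G(x_t)-G(x)\|_p\le C_p\,t\,\|\nabla G\|_p.\tag{A.3}$$

Integration by parts gives $\mathbb E_{x'}\nabla G(x_t)=\mathbb E_{x'}[G(x_t)\otimes x']/\sin t$. By Bessel's inequality, this has $L_p$ norm at most $\|G\|_p/\sin t$. Together with eq. (A.3) for $\nabla G$,

$$\|\nabla G\|_p\le C_p\big(t^{-1}\|G\|_p+t\|\nabla^2G\|_p\big)\qquad\text{for }0<t\le1.$$

Let $M_n:=\max_{i\le n}\|\nabla^iG\|_p$. Apply the last display to $\nabla^nG$ with $t=\sqrt{M_n/M_{n+2}}$, to get $M_{n+1}^2\le C_p'M_nM_{n+2}$. Hence $M_n\le C_{p,N}M_0^{1-n/N}M_N^{n/N}$ for $n\le N$. With $B:=\|G\|_p+m^{-A}$, this gives $M_n\prec B\,m^{(C+A)n/N}$. Since $N$ is arbitrary, part 1 follows.

For part 2, fix the coordinates other than $y$. Then $\Pi_DG$ is a sum of boundedly many Hermite terms, each controlled by Hölder's inequality. All $y$-derivatives of $G-\Pi_DG$ of order at most $D$ have mean zero in $y$. Apply the Poincaré inequality in $y$, which is eq. (A.3) at $t=\pi/2$, a total of $D+1$ times. Then integrate over the other coordinates. □

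***Proof of Lemma 3.4.*** For $1\le\ell\le L$, let $\mathcal Q_\ell$ consist of the vectors of polynomial length whose entries are polynomials, of bounded degree and with polynomially bounded coefficients, in the following variables:

- the features $\eta_i$ of layers $\ell,\dots,L$;
- the quantities $\sigma^{(r)}(\zeta_i)$, with $r$ bounded, of layers $\ell+1,\dots,L$.

Define $\mathcal Q_\ell^\circ$ likewise for the initial network. Let $\partial^{(\ell)}$ be the gradient in the $e_j$ of layer $\ell$. It suffices to show that, for $Q\in\mathcal Q_\ell$ and $Q^\circ\in\mathcal Q_\ell^\circ$ of equal length,

$$\|\partial^{(\ell)}(Q-Q^\circ)\|_p\prec\|Q-Q^\circ\|_p+\rho\|Q^\circ\|_p+m^{-A}.\tag{A.4}$$

Indeed, $\partial^{(\ell)}$ maps $\mathcal Q_\ell$ into itself, and $\mathcal Q_\ell\subseteq\mathcal Q_{\ell'}$ for $\ell'\le\ell$. The functions $G,G^\circ$ do not depend on injections after their own layer. So each nonzero block of $\partial^n(G-G^\circ)$ can be formed by differentiating from later layers to earlier ones, applying eq. (A.4) each time. The derivatives of $G^\circ$ that appear on the right are controlled by the case $Q=0$.

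To prove eq. (A.4), fix $\kappa>0$ with $\theta+\rho\prec m^{-\kappa}$. By Markov's inequality and diagonalization, there are input sets $\Omega_m$ with $P(\Omega_m^c)=m^{-\omega(1)}$ on which the bounds of Lemma 3.3 and of regularity hold pointwise, up to factors $m^{o(1)}$.

In Steps 1 to 3, fix arbitrary sequences of points $x\in\Omega_m$ and of neurons $j$ in layer $\ell$. There $\prec$ is deterministic, and $v_j=v_j(x)$ is a fixed vector.

*Step 1: reading coefficients from a line.* Put

$$t:=\zeta_j(x),\qquad\psi(s):=\sigma(\zeta_j(x+sv_j))-\sigma(t).$$

Identify smooth functions with their Taylor series at the origin. For a series $\Phi(s,u)$, let $[\Phi]_n$ be the coefficient of $s^n$ in $\Phi(s,\psi(s))$. For every $q$ there is $N>q$ such that all polynomials $\Phi$ of degree at most $q$ satisfy

$$|\Phi|\prec\max_{0\le n\le N}|[\Phi]_n|.\tag{A.5}$$

With $\sigma(t+s)-\sigma(t)$ in place of $\psi$, this is Definition 3.1 for $\Theta(a,b)=\Phi(a-t,b-\sigma(t))$, because $|t|\le(\ln m)^{3/4}+1$. By Lemma 3.3 and regularity, each coefficient of $\psi$ differs from that of $\sigma(t+s)-\sigma(t)$ by $O_\prec(m^{-\kappa})$. The resulting change in $[\Phi]_n$ is $O_\prec(m^{-\kappa}|\Phi|)$, which is absorbed on the left.

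Call a series *tame* if, for some $C\ge0$ and $\kappa'>0$, its coefficients of degree $n$ are $O_\prec(m^{C-\kappa'n})$ for every $n\ge0$. Call it *small* if one can take $C=0$. Sums of polynomially many tame series with common exponents are tame, as are bounded products. If $\Phi$ is small, so is $\sigma^{(r)}\circ\Phi$ for each $r\ge0$.

Let $\Phi$ be tame and $A$ be given. For all large enough $q$, with $N=N(q)$,

$$\text{each nonconstant coefficient of }\Phi\ \prec\ \max_{1\le n\le N}|[\Phi]_n|+m^{-A},\tag{A.6}$$

$$\text{each coefficient of }\Phi\text{ involving }u\ \prec\ \max_{q<n\le N}|[\Phi]_n|+m^{-A}.\tag{A.7}$$

To see this, discard the terms of degree above $q$. This changes each coefficient and each $[\Phi]_n$ by $O_\prec(m^{-A})$. Then apply eq. (A.5), after subtracting the constant term for eq. (A.6), or the polynomial $\sum_{n\le q}[\Phi]_ns^n$ for eq. (A.7).

*Step 2: the other neurons are nearly polynomial.* Let $R$ be a preactivation $\zeta_i$ with $i\ne j$, or an entry of $Q$. Let $\Phi_R(s,u)$ be its value on input $x+sv_j$ when the output of neuron $j$ is held at $\sigma(t)+u$. Since $R$ depends on neuron $j$ only through that output,

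$$R(x+sv_j)=\Phi_R(s,\psi(s)),\qquad\partial_jR(x)=\frac{\partial\Phi_R}{\partial u}(0,0).$$

Every $\Phi_{\zeta_i}$ with $i\ne j$ is small, by induction on the layer of $i$. It is tame, being an affine function, with polynomially bounded coefficients, either of $x+sv_j$, or of small series and possibly $\sigma(t)+u$. Its constant term is $O_\prec(1)$. For $n\ge1$, Lemma 3.3 and regularity give

$$[\Phi_{\zeta_i}]_n=\langle\nabla^n\zeta_i(x),v_j^{\otimes n}\rangle/n!\prec m^{-\kappa}.$$

So by eq. (A.6), its nonconstant coefficients are $O_\prec(m^{-\kappa})$. Smallness follows from

$$\min\{-\kappa,\ C-\kappa'n\}\le-\frac{\kappa\kappa'}{C+\kappa}\,n .$$

Consequently $\Phi_R$ is tame for each entry $R$ of $Q$.

*Step 3: comparing the two networks.* Steps 1 and 2 also apply to the initial network, with the same $v_j$. Let $R,R^\circ$ be matching entries of $Q,Q^\circ$. Write $\Phi=\Phi_R$, and let $\Phi^\circ,\psi^\circ$ be the corresponding objects for the initial network. Take $q\ge1/\kappa$ large enough for both, and put

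$$E_j(R):=\max_{q<n\le N}|\langle\nabla^nR(x),v_j^{\otimes n}\rangle|.$$

By eq. (A.7), each coefficient of $\Phi^\circ$ involving $u$ is $O_\prec(E_j(R^\circ)+m^{-A})$. By regularity, each coefficient of $\psi-\psi^\circ$ is $O_\prec(\rho)$. Hence in

$$(\Phi-\Phi^\circ)(s,\psi(s))=(R-R^\circ)(x+sv_j)+\big[\Phi^\circ(s,\psi^\circ(s))-\Phi^\circ(s,\psi(s))\big],$$

each coefficient of the last bracket is $O_\prec(\rho E_j(R^\circ)+m^{-A})$. Applying eq. (A.7) to the coefficient of $u$ in $\Phi-\Phi^\circ$ gives

$$|\partial_j(R-R^\circ)(x)|\prec E_j(R-R^\circ)+\rho E_j(R^\circ)+m^{-A}.\tag{A.8}$$

The tameness exponents, and thus $q$ and $N$, do not depend on $x$, $j$, or the entry. Since these were arbitrary sequences, eq. (A.8) is uniform in all three.

*Step 4: summing over neurons.* For $n>q$, the Gram matrix of the $m$ tensors $v_j^{\otimes n}$ has diagonal entries $O_\prec(1)$ and off-diagonal entries $O_\prec(m^{-\kappa n})$. As $\kappa n>1$, its spectral norm is $O_\prec(1)$. Therefore

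$$\sum_jE_j(R)^2\prec\sum_{n\le N}|\nabla^nR(x)|^2\qquad\text{for every smooth }R.$$

Square eq. (A.8), sum over $j$ and over entries, and integrate over $\Omega_m$. The complement of $\Omega_m$ is negligible by Hölder's inequality, since $\partial^{(\ell)}(Q-Q^\circ)\prec m^C$. As $A$ is arbitrary,

$$\|\partial^{(\ell)}(Q-Q^\circ)\|_p\prec\sum_{n\le N}\big(\|\nabla^n(Q-Q^\circ)\|_p+\rho\|\nabla^nQ^\circ\|_p\big)+m^{-A}.$$

Every monomial in $Q$ or $Q^\circ$ has all its $x$-derivatives $O_\prec(1)$. So $\nabla^nQ,\nabla^nQ^\circ\prec m^C$ with $C$ independent of $n$, and Lemma A.2 gives eq. (A.4). □

***Proof of Lemma 3.5.*** In the first layer, $\zeta_j-z_j$ is affine, and its coefficient vector has norm $\|\zeta_j-z_j\|_2\le\rho$. So that layer is regular.

Suppose the first $\ell$ layers are regular. Let $G=c_0+\langle c,\eta^\ell\rangle$ with $c_0^2+|c|^2=1$. Lemma 3.4, applied to these $\ell$ layers with $G^\circ=0$, gives $|c|\prec\|G\|_2+m^{-1}$. Also $|c_0|\prec\|G\|_2+\sqrt m\,|c|$. Thus

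$$1\prec\sqrt m\,\|G\|_2+m^{-1/2}.$$

Choosing $G$ of minimal norm for each $m$ shows that all such $G$ have $\|G\|_2\ge1/m$ for large $m$. By homogeneity, every affine function $G$ of $\eta^\ell$ has coefficients bounded by $m\|G\|_2$.

When $\ell=L$, apply this to $F$. Otherwise apply it to each $\zeta_j$ in layer $\ell+1$, for which $\|\zeta_j\|_2\prec1$. These weights are polynomially bounded, so $\nabla^n(\zeta_j-z_j)\prec m^C$ with $C$ independent of $n$. Since $p_m\to\infty$, every fixed $p$ has $\|\zeta_j-z_j\|_p\le\rho$ for large $m$. Lemma A.2 now gives $\nabla^n(\zeta_j-z_j)\prec\rho$. □

***Proof of Lemma 3.6.*** For a preactivation or output $G$, put $\varphi_G(t):=G(x,te(x))$. The first claim is that every preactivation satisfies

$$\sup_{0\le t\le1}|\varphi_{\zeta_j}^{(n)}(t)|\prec m^{-\epsilon n}\qquad\text{for }n\ge1.$$

This is trivial in the first layer. Suppose it holds in layer $\ell$. By the chain rule, the features $\sigma(\varphi_{\zeta_j}(t))+te_j$ obey the same bounds. Let $G$ be a preactivation of layer $\ell+1$, or the output if $\ell=L$. Lemma 3.5 gives $\sup_t|\varphi_G^{(n)}(t)|\prec m^{C-\epsilon n}$, with $C$ independent of $n$. By Taylor's theorem, for any $n\ge0$ and $A$, and all large $N$,

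$$\varphi_G^{(n)}(t)=\sum_{i=n}^{N}\frac{t^{i-n}}{(i-n)!}\big\langle\partial^iG(x),e(x)^{\otimes i}\big\rangle+O_\prec(m^{-A}),\tag{A.9}$$

where the error bound holds for the supremum over $t\in[0,1]$. If $G$ is a preactivation, Lemma 3.4 gives $\partial^iG\prec1$. This closes the induction.

The same expansion holds for the initial network. Beyond the first layer, Lemma 3.4 gives $\partial^i(\zeta_j-z_j)\prec\rho$; in the first layer these derivatives vanish. Subtracting the two expansions at $n=0$, $t=1$ yields

$$\delta_j:=\zeta_j(x,e)-z_j(x,e)\prec\rho .$$

The remaining term $\Delta:=z^\ell(x,e)-z^\ell(x)$ has $|\Delta|\le C|e|$. This is because $\sigma$ is Lipschitz and the initial matrices after the first have spectral norm at most $3$.

For the output, Lemma 3.4 gives $\|\partial^iF\|_2\prec1$, and crudely $\partial^iF\prec m^C$. For any $\epsilon'<\epsilon$, the event $|e|>m^{-\epsilon'}$ has probability $m^{-\omega(1)}$. Splitting on this event shows $\|\langle\partial^iF,e^{\otimes i}\rangle\|_2\prec m^{-\epsilon i}$. Equation (A.9) at $n=0$, $t=1$ completes the proof. □

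***Proof of Lemma 3.7.*** By the choice of $\epsilon$,

$$\rho^rd^{-a/2}\prec m^{-1/2-\epsilon}\qquad\text{whenever }2\gamma r+\beta a>1.\tag{A.10}$$

For each bound, an injection $e(x)\prec m^{-\epsilon}$ is built one layer at a time. Once it is defined before layer $\ell$, it determines $\hat\zeta:=\zeta^\ell(x,e(x))$. Lemma 3.6, with the later entries of $e$ set to zero, gives $\hat\zeta=z^\ell+\delta+\Delta$.

*The Taylor network.* Choose $e_j$ so that neuron $j$ outputs $\sum_{r\le k}\sigma^{(r)}(z_j)(\hat\zeta_j-z_j)^r/r!$. Then $|e_j|\le C|\delta_j+\Delta_j|^{k+1}$. By eq. (A.10), the injection into this layer has norm

$$O_\prec\big(\sqrt m\rho^{k+1}+m^{-\epsilon(k+1)}\big)=O_\prec(m^{-\epsilon}).$$

By construction $F(x,e(x))=F^{[k]}(x)$, and Lemma 3.6 gives the second bound.

*The polynomial network.* This time, maintain that each entry of $\hat\zeta$ is a polynomial in $y$ of degree at most $D_{\ell-1}$. That is true for $\ell=1$. With $\Pi=\Pi_{D_{\ell-1}}$,

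$$\hat\zeta=\Pi\hat\zeta=z^\ell+\Pi\delta+\big(\Pi\Delta+\Pi z^\ell-z^\ell\big).$$

For $\ell=1$, $\Pi z^\ell=z^\ell$. For $\ell\ge2$, $D_{\ell-1}\ge\lfloor1/\beta\rfloor$, so Lemmas A.2 and 3.3 and eq. (A.10) give $\Pi z_j-z_j\prec m^{-1/2-\epsilon}$. Since $\Pi$ is bounded on each $L_p$ with $p\ge2$, the decomposition of $\hat\zeta$ may therefore be chosen with every $\delta_j$ a polynomial in $y$ of degree at most $D_{\ell-1}$.

Let $a_r:=\lfloor(1-2\gamma r)/\beta\rfloor$ for $r\le k$, and choose $e_j$ so that neuron $j$ outputs

$$\sum_{r=0}^k\frac1{r!}\,\Pi_{a_r}\big[\sigma^{(r)}(z_j)\big]\,\delta_j^r .$$

By eq. (1.3), this has degree at most $D_\ell$ in $y$. Hence so do the next preactivations, or the output if $\ell=L$. By Taylor's theorem,

$$|e_j|\le C|\Delta_j|+C|\delta_j|^{k+1}+\sum_{r=0}^k\big|(I-\Pi_{a_r})\sigma^{(r)}(z_j)\big|\,|\delta_j|^r .$$

Lemmas A.2 and 3.3, with the chain rule, give $(I-\Pi_{a_r})\sigma^{(r)}(z_j)\prec d^{-(a_r+1)/2}$. By eq. (A.10), every term after the first is then $O_\prec(m^{-1/2-\epsilon})$. So the injection into this layer has norm $O_\prec(m^{-\epsilon})$.

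Thus $F(x,e(x))$ lies in the range of $\Pi_{D_L}$, and Lemma 3.6 gives the first bound. □

***Proof of Proposition 3.8.*** The upper bound follows from Lemma 2.2, as in the proof of Theorem 1.4 below. For the lower bound it suffices to consider $\|F\|_2\le2\|f\|_2$. By homogeneity of the ReLU, write

$$F(x)=c_0+\sum_jc_j\sigma(\langle u_j,x\rangle+t_j),\qquad|u_j|=1.$$

Put $\rho':=\rho+d^{-1/2}$. With probability tending to one, uniformly over $\mathcal F_p(\rho)$, one has $t_j\prec1$ and $\langle u_i,u_j\rangle\prec\rho'$ for $i\ne j$, and the $y$-coordinates of $u_j$ are $O_\prec(\rho')$.

Let $\varphi$ be the standard normal density. For $n\ge2$, the tensor of degree-$n$ Hermite coefficients of $F$ is

$$\widehat F_n=\sum_jc_j\varphi^{(n-2)}(t_j)\,u_j^{\otimes n},\qquad|\widehat F_n|\le\sqrt{n!}\,\|F\|_2 .$$

For large fixed $n$, the Gram matrix of the $u_j^{\otimes n}$ is at least $I/2$. Consecutive Hermite polynomials have no common zero, so the sum of their squares is bounded below. Using two consecutive large values of $n$ therefore gives $\sum_jc_j^2\varphi(t_j)^2\le C$.

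Now fix $n>D_1$, so that $n\ge2$. By Cauchy–Schwarz, the restriction of $\widehat F_n$ to the $y$-coordinates is $O_\prec(\sqrt m\,\rho'^{\,n})=o(1)$. Thus $\langle F,f'\rangle=o(1)$ uniformly, where $f':=\Pi_Nf-\Pi_{D_1}f$ and $N>D_1$ is fixed. It follows that $\|f-F\|_2\ge\|f'\|_2-o(1)$. Let $N\to\infty$. □

***Proof of Theorem 1.4.*** Apply Lemma 2.2 to $\Pi_{D'_L}f$. By Markov's inequality and a union bound, with probability tending to one the resulting network lies in $\mathcal F_p(\rho)$ and has polynomially small error. Fubini's theorem removes the auxiliary randomness, which proves part 1.

For parts 2 and 3, let $\epsilon$ be smaller than the exponent of Lemma 3.7. The claim is that for some $p_0$ and all large $m$, both inequalities hold for every initialization in $\mathcal G_m$ and every $F\in\mathcal F_{p_0}(\rho)$. If not, there are counterexamples along a sequence with $m\to\infty$ and $p=p_m\to\infty$. After rescaling the output layer, they satisfy $\|F\|_2\le1$, while one of the two errors exceeds $m^{-\epsilon}$. This contradicts Lemma 3.7. The claim extends to all $p\ge p_0$, because $\mathcal F_p(\rho)\subseteq\mathcal F_{p_0}(\rho)$.

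Finally, part 1 bounds the infimum above by $\|f-\Pi_{D'_L}f\|_2+m^{-\epsilon}$. If $\|F\|_2>2\|f\|_2$, then $\|f-F\|_2\ge\|f\|_2$. Otherwise part 2 gives

$$\|f-F\|_2\ \ge\ \|(I-\Pi_{D_L})(f-F)\|_2\ \ge\ \|f-\Pi_{D_L}f\|_2-2m^{-\epsilon}\|f\|_2 .$$

When $D_L=D'_L$, the upper and lower bounds have the same limit. □
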